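\documentclass[preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\begin{frontmatter}

\title{On a contraction proof for regularized optimal execution problems and their singular limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider portfolio execution with power law temporary impact, where liquidity and volatility are bounded continuous functions of a diffusion with Lipschitz coefficients, and the impact coefficient is bounded away from zero. Souza and Thamsten proved that the reduced Hamilton-Jacobi-Bellman equation of the regularized problem has a unique bounded continuous viscosity solution, which is the common limit of two monotone iterations. We give a short proof of this theorem. The iteration map is a strict contraction, in the ordinary supremum norm, on an order interval that contains every solution. Hence existence, continuity, uniqueness and convergence all follow from one application of Banach's theorem. As in the original proof, we take the linear Feynman-Kac formula as known. We then verify the optimal strategy by a pathwise integration by parts and recover the solution of the constrained problem as a singular limit. Under the same hypotheses, we also obtain the continuity of the limiting value function and an explicit bound on the penalization error.
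\end{abstract}

\end{frontmatter}

\section{Introduction}

An agent who has to close a large position by a deadline faces two opposing costs. Fast trading moves the price against her, while slow trading leaves the position exposed to price fluctuations. Almgren and Chriss \cite{AC} gave the standard formulation of this trade-off. Empirical work favors a power law for the temporary impact \cite{ATHL}, and for less liquid assets it is natural to let both the impact coefficient and the volatility be random \cite{Alm}.

Souza and Thamsten \cite{ST} studied a model with these features. It is driven by a possibly degenerate diffusion with Lipschitz coefficients. Its cost coefficients are only continuous and bounded, with impact bounded away from zero. They first replace the requirement of complete execution by a terminal penalty of size $A$, which leads to a semilinear Partial Differential Equation (PDE). Their main result, \cite[Theorem 3.5]{ST}, states that this PDE has a unique bounded continuous viscosity solution, and that two sequences of solutions of linear PDEs converge to it. From there they identify the optimal strategy \cite[Theorem 3.7]{ST} and show that its limit as $A\to\infty$ solves the constrained problem \cite[Theorem 4.5]{ST}.

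In the present work, we prove these three theorems under the original hypotheses. The proof of the first rests on one observation. The iteration subtracts from the convex nonlinearity the linear function having its slope at a subsolution. What remains has a \emph{global minimum} at the subsolution, and between the subsolution and zero its slope is \emph{at most the discount rate} that the subtraction creates. The first property bounds every solution from below. The second makes the iteration a contraction. No result of \cite{ST} is used, apart from the textbook linear Feynman-Kac formula which that paper also quotes.

Three earlier routes to the main theorem are close to ours. The proof in \cite{ST} builds the two sequences by inductive comparison lemmas and takes pointwise limits. It then proves their continuity in an appendix, by estimates along the flow and Gronwall's lemma, and obtains uniqueness by a second Gronwall argument. All of these steps disappear here, and the convergence becomes geometric and uniform on the whole domain. A second route solves a monotone Backward Stochastic Differential Equation (BSDE), as Ankirchner, Jeanblanc and Kruse \cite{AJK} do in a more general, non-Markovian model. To reach the PDE, it needs the nonlinear Feynman-Kac formula and a nonlinear comparison principle \cite{Par}. A third route applies Banach's theorem to the undiscounted Feynman-Kac equation \cite{BGHJ,BHJ}. It is designed for globally Lipschitz nonlinearities. In our model it requires a truncation, a weighted norm or a subdivision of the horizon, and an a priori estimate to remove the truncation. We need none of these devices. Moreover, the last two routes leave the convergence of the iterations of \cite{ST} to a separate argument.

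The ingredients we combine are classical. Adding a linear term to make an iteration monotone is the method of Sattinger \cite{Sat}, and the particular term we add is the one chosen in \cite{ST}. The principle that monotonicity and discounting yield a contraction is Blackwell's \cite{Bla}. Our verification is the usual convexity argument, written so that no stochastic integral appears, and our passage to the limit by Fatou's lemma follows \cite{ST}; see also \cite[Theorem 3.2]{AJK}. We add one estimate, Corollary \ref{cor:rate}, on which the three theorems do not depend. It gives the continuity of the singular limit, which is an assumption in the last assertion of \cite[Corollary 4.2]{ST} and is known under additional regularity hypotheses from \cite{GHS,HX}. It also gives a rate for the penalization in the present model. The lack of such a rate was recently pointed out in \cite{AKP}.

The paper proceeds as follows. Section \ref{sec:model} recalls the model. Section \ref{sec:reg} contains the proof of the main theorem, in Subsection \ref{sub:main}, and the verification. Section \ref{sec:sing} treats the constrained problem, and Section \ref{sec:conc} concludes.

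As for notation, $T>0$ is the horizon, and $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ is a filtered probability space satisfying the usual conditions and carrying an $m$-dimensional $\mathbb F$-Brownian motion $W$. We write $\Cb$ for the Banach space of bounded continuous real functions on $[0,T]\times\R^d$, with the supremum norm $\|\cdot\|$. For $r\geqslant1$, the space $\mathbb L^r_t$ consists of the progressively measurable processes $\nu$ on $[t,T]$ with $\E\int_t^T|\nu_s|^r\,ds<\infty$, identified when they agree $ds\times d\mathbb P$-almost everywhere.

\section{The model}\label{sec:model}

\subsection{State processes}

Given $(t,q,y)\in[0,T]\times\R\times\R^d$ and a trading rate $\nu$, the inventory and the market factor are
\[
Q^\nu_s=q+\int_t^s\nu_r\,dr,\qquad
Y_s=y+\int_t^s\alpha(Y_r)\,dr+\int_t^s\beta(Y_r)\,dW_r .
\]
The impact coefficient is $\kappa(Y_s)$ and the volatility is $\sigma(Y_s)$. The following hypotheses, which are those of \cite{ST}, are in force throughout.
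\begin{itemize}
\item[\textbf{(H1)}] The maps $\alpha:\R^d\to\R^d$ and $\beta:\R^d\to\R^{d\times m}$ are Lipschitz.
\item[\textbf{(H2)}] The maps $\kappa,\sigma:\R^d\to\R$ are continuous, with constant bounds $0<\underline\kappa\leqslant\kappa\leqslant\overline\kappa$ and $0\leqslant\underline\sigma\leqslant\sigma\leqslant\overline\sigma$.
\end{itemize}
We fix an impact exponent $\phi\in\left]0,1\right]$ and a risk aversion $\gamma\geqslant0$, and abbreviate
\[
p:=1+\phi,\qquad \lambda:=\gamma\sigma^p,\qquad
\underline\lambda:=\gamma\underline\sigma^p,\qquad
\overline\lambda:=\gamma\overline\sigma^p .
\]
A time subscript on a function of $(s,y)$ or of $y$ denotes evaluation along the factor, as in $f_s=f(s,Y_s)$ and $\kappa_s=\kappa(Y_s)$.

\subsection{Performance criteria: the regularized problem}

For $A\geqslant0$ and $\nu\in\mathbb L^p_t$, the expected cost is
\[
C_A(\nu):=\E\left[\int_t^T\left\{\kappa_s|\nu_s|^p+\lambda_s|Q^\nu_s|^p\right\}ds+A|Q^\nu_T|^p\right].
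\]
The performance criterion of \cite{ST} is $-C_A$. For $A>0$, the value function of the regularized problem is
\[
J(t,q,y):=-\inf_{\nu\in\mathbb L^2_t}C_A(\nu).
\]
Note that $\mathbb L^2_t\subseteq\mathbb L^p_t$. In \cite{ST} it is also assumed that
\begin{itemize}
\item[\textbf{(H3)}] $\phi\,\overline\kappa^{-1/\phi}A^{1+1/\phi}>\overline\lambda$.
\end{itemize}
We use (H3) only when we refer to the two particular iterations of that paper.

\subsection{Performance criteria: the singular problem}

For $t<T$, the constrained problem is to minimize $C_0$ over
\[
\mathcal U_c:=\left\{\nu\in\mathbb L^p_t:\ Q^\nu_T=0\ \text{almost surely}\right\}.
\]
On this set, $C_A=C_0$ for every $A$.

\section{Analysis of the regularized problem}\label{sec:reg}

\subsection{The reduced Hamilton-Jacobi-Bellman equation}

Fix $A>0$, and let $\mathcal L:=\frac12\tr(\beta\beta^\intercal D_y^2)+\alpha\cdot D_y$. The ansatz $J=z(t,y)|q|^p$, which Theorem \ref{thm:ver} will justify, leads to
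\begin{equation}\label{eq:pde}
\partial_tz+\mathcal Lz+F(z)=0\ \text{ in }\left]0,T\right[\times\R^d,\qquad z(T,\cdot)=-A,
\end{equation}
where, omitting the variable $y$,
\[
F(r):=\phi\,\kappa^{-1/\phi}|r|^{1+1/\phi}-\lambda .
\]
As usual, a continuous $z$ is a viscosity solution if it takes the terminal value and, for each $\psi\in C^{1,2}$, the quantity $\partial_t\psi+\mathcal L\psi+F(z)$ is nonnegative at the local maxima of $z-\psi$ in $\left]0,T\right[\times\R^d$ and nonpositive at the local minima.

\subsection{A previous result on linear equations}

For $c,f\in\Cb$, we put
\[
\Phi(c,f)(t,y):=\E\left[\int_t^Te^{\int_t^sc_r\,dr}f_s\,ds-Ae^{\int_t^Tc_r\,dr}\right].
\]
This expression is nondecreasing in $f$, and it is negative when $f\leqslant0$. We use the linear Feynman-Kac formula in the following form, see \cite[Theorem 3.42]{PR}.

\begin{theorem}\label{thm:FK}
Under (H1), for $c,f\in\Cb$, the function $\Phi(c,f)$ belongs to $\Cb$. It is the only viscosity solution in $\Cb$ of $\partial_th+\mathcal Lh+ch+f=0$ in $\left]0,T\right[\times\R^d$ with $h(T,\cdot)=-A$.
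\end{theorem}

In the definition of a viscosity solution, terms of order zero are evaluated at the solution itself. Therefore, whenever $h,c,f\in\Cb$ satisfy $F(h)=ch+f$,
\begin{equation}\label{eq:split}
h\text{ is a viscosity solution of \eqref{eq:pde}}\quad\Longleftrightarrow\quad h=\Phi(c,f).
\end{equation}
Also, if $w\in C^1([0,T])$ and $w(T)=-A$, then integrating the derivative of $s\mapsto e^{\int_t^sc_r\,dr}w(s)$ gives
\begin{equation}\label{eq:ftc}
w=\Phi(c,-w'-cw).
\end{equation}

\subsection{Subsolutions and the iteration}

We call $\ell\in C^1([0,T])$ a \emph{barrier} if
\[
\ell\leqslant0,\qquad \ell(T)=-A,\qquad \ell'+F(\ell)\geqslant0\ \text{ on }[0,T]\times\R^d .
\]
Since $F\geqslant-\overline\lambda$, the function $\ell(t)=-A-\overline\lambda(T-t)$ is always a barrier. To a barrier we associate
\[
c:=F'(\ell)=-p\left(|\ell|/\kappa\right)^{1/\phi},\qquad
\Gamma h:=\Phi\bigl(c,F(h)-ch\bigr),\qquad
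\K:=\{h\in\Cb:\ \ell\leqslant h\leqslant0\}.
\]
By Theorem \ref{thm:FK}, $\Gamma$ maps $\Cb$ into itself. By \eqref{eq:split}, its fixed points are exactly the bounded continuous viscosity solutions of \eqref{eq:pde}.

The affine barrier is all we need for existence and uniqueness. The iterations of \cite{ST} start, under (H3), from the solutions of
\[
\underline z'=\overline\lambda-\phi\,\overline\kappa^{-1/\phi}|\underline z|^{1+1/\phi},\qquad
\overline z'=\underline\lambda-\phi\,\underline\kappa^{-1/\phi}|\overline z|^{1+1/\phi},\qquad
\underline z(T)=\overline z(T)=-A .
\]
Both right-hand sides are locally Lipschitz, negative at $-A$ and nonnegative at $0$, and the first dominates the second. Solving backwards from $T$, we thus get solutions on $[0,T]$ with $-A\leqslant\underline z\leqslant\overline z\leqslant0$. By (H2),
\begin{equation}\label{eq:subsuper}
\overline z'+F(\overline z)\leqslant0\leqslant\underline z'+F(\underline z).
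\end{equation}
Hence $\ell=\underline z$ is a barrier, and for this choice $\underline z,\overline z\in\K$. The two sequences of \cite{ST} are then $\underline z^{(k)}=\Gamma^k\underline z$ and $\overline z^{(k)}=\Gamma^k\overline z$.

\subsection{Existence and uniqueness for the main PDE}\label{sub:main}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $A>0$. Then \eqref{eq:pde} has exactly one bounded continuous viscosity solution $z$. For every barrier $\ell$, we have $\ell\leqslant z<0$ and
\begin{equation}\label{eq:geom}
\|\Gamma^kh-z\|\leqslant\left(1-e^{-T\|c\|}\right)^k\|\ell\|\qquad(h\in\K,\ k\geqslant0).
\end{equation}
In particular, under (H3), both $\underline z^{(k)}$ and $\overline z^{(k)}$ converge to $z$, uniformly on $[0,T]\times\R^d$.
\end{theorem}

\begin{proof}
Fix a barrier $\ell$. At each $(t,y)$, the function $G(r):=F(r)-cr$ is convex, with $G'(\ell)=0$ and $G'(0)=-c$. Consequently,
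\[
G\geqslant G(\ell)\ \text{ on }\R,\qquad 0\leqslant G'\leqslant-c\ \text{ on }[\ell,0].
\]

\emph{The map $\Gamma$ preserves $\K$.} Any $h\in\Cb$ satisfies $G(h)\geqslant G(\ell)\geqslant-\ell'-c\ell$, so \eqref{eq:ftc} yields
\begin{equation}\label{eq:lower}
\Gamma h\geqslant\ell\qquad\text{for all }h\in\Cb .
\end{equation}
If $h\in\K$, then also $G(h)\leqslant G(0)=-\lambda\leqslant0$, so $\Gamma h\leqslant0$.

\emph{It is a contraction on $\K$.} For $h,\tilde h\in\K$,
\[
|\Gamma h-\Gamma\tilde h|(t,y)
\leqslant\|h-\tilde h\|\,\E\int_t^T(-c_s)e^{\int_t^sc_r\,dr}\,ds
=\|h-\tilde h\|\,\E\left[1-e^{\int_t^Tc_r\,dr}\right]
\leqslant\left(1-e^{-T\|c\|}\right)\|h-\tilde h\|.
\]
The set $\K$ is nonempty, closed in $\Cb$, and of diameter $\|\ell\|$. Banach's theorem gives a unique fixed point $z\in\K$, together with \eqref{eq:geom}.

\emph{Every solution lies in $\K$.} Let $h\in\Cb$ solve \eqref{eq:pde}. Then $h=\Gamma h\geqslant\ell$ by \eqref{eq:lower}. Moreover, $F(h)=bh-\lambda$ with $b:=\phi\,(|h|/\kappa)^{1/\phi}\sign h\in\Cb$, so \eqref{eq:split} gives $h=\Phi(b,-\lambda)<0$. Thus $h\in\K$, and $h=z$.
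\end{proof}

\begin{remark}
The monotonicity of the two sequences was not needed, but it is immediate. The map $\Gamma$ preserves order on $\K$, because $G'\geqslant0$ on $[\ell,0]$. By \eqref{eq:ftc} and \eqref{eq:subsuper}, $\Gamma\underline z\geqslant\underline z$ and $\Gamma\overline z\leqslant\overline z$. Hence $\underline z^{(k)}\uparrow z$ and $\overline z^{(k)}\downarrow z$, and in particular $\underline z\leqslant z\leqslant\overline z$.
\end{remark}

\subsection{Verification and properties of the optimal strategy}

We write $u:=-z>0$ and $a:=(u/\kappa)^{1/\phi}$, so that $u=\kappa a^\phi$ and $F(z)=\phi\kappa a^p-\lambda$.

\begin{theorem}\label{thm:ver}
Assume (H1) and (H2), and let $A>0$. Then $J(t,q,y)=z(t,y)|q|^p$. The unique minimizer of $C_A$, both in $\mathbb L^2_t$ and in $\mathbb L^p_t$, and its inventory are
\begin{equation}\label{eq:opt}
\nu^A_s=-a_sQ^A_s,\qquad Q^A_s=q\,e^{-\int_t^sa_r\,dr}.
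\end{equation}
\end{theorem}

\begin{proof}
Let $R_s:=A+\int_s^T(\lambda_r-\phi\kappa_ra_r^p)\,dr$. By \eqref{eq:split}, $z=\Phi(0,F(z))$, so the Markov property gives $\E[R_s\mid\mathcal F_s]=u_s=\kappa_sa_s^\phi$. Take $\nu\in\mathbb L^p_t$ and put $Q:=Q^\nu$. The paths of $R$ and $|Q|^p$ are absolutely continuous, whence
\[
A|Q_T|^p-R_t|q|^p=\int_t^T\left\{(\phi\kappa_sa_s^p-\lambda_s)|Q_s|^p+pR_s|Q_s|^\phi\sign(Q_s)\,\nu_s\right\}ds .
\]
Here $R$ is bounded, and $|Q|^p$ and $|Q|^\phi|\nu|$ are $ds\times d\mathbb P$-integrable by H\"older's inequality. We may therefore take expectations and replace $R_s$ by $\E[R_s\mid\mathcal F_s]$. This gives
\[
C_A(\nu)=u(t,y)|q|^p+\E\int_t^T\kappa_s\left\{|\nu_s|^p+p|a_sQ_s|^\phi\sign(Q_s)\,\nu_s+\phi|a_sQ_s|^p\right\}ds .
\]
The expression in braces is the difference, at $\nu_s$, between the strictly convex function $|\cdot|^p$ and its tangent line at $-a_sQ_s$. Hence $C_A(\nu)\geqslant u(t,y)|q|^p$, with equality exactly when $\nu=-aQ$ almost everywhere. The only solution of this linear equation is \eqref{eq:opt}. It is bounded, so it belongs to $\mathbb L^2_t$.
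\end{proof}

From \eqref{eq:opt} we read off $q\nu^A\leqslant0\leqslant qQ^A$, so the agent never trades against her program. To bound her inventory, we set
\[
\varepsilon:=(\underline\kappa/A)^{1/\phi},\qquad\theta:=(\underline\kappa/\overline\kappa)^{1/\phi}.
\]
The bounds on $u$ below are versions of known a priori estimates, see \cite[Proposition 2.1]{AJK} and \cite[Proposition 2.8]{GHS}.

\begin{corollary}
For $t<T$ and $t\leqslant s\leqslant T$,
\begin{gather}
\frac{\underline\kappa}{(T-t+\varepsilon)^\phi}\leqslant u(t,y)\leqslant\frac{\overline\kappa}{(T-t)^\phi}+\overline\lambda(T-t),\label{eq:ubounds}\\
|Q^A_s|\leqslant|q|\left(\frac{T-s+\varepsilon}{T-t+\varepsilon}\right)^\theta.\label{eq:inv}
\end{gather}
\end{corollary}

\begin{proof}
For \eqref{eq:ubounds} we take $q=1$, so that $u(t,y)=\min C_A$. The constant rate $-1/(T-t)$ gives the upper bound. For any $\nu$, H\"older's inequality gives
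\[
1\leqslant\left(\int_t^T|\nu_s|\,ds+|Q^\nu_T|\right)^p
\leqslant\left(\underline\kappa\int_t^T|\nu_s|^p\,ds+A|Q^\nu_T|^p\right)\frac{(T-t+\varepsilon)^\phi}{\underline\kappa},
\]
and the lower bound follows by taking expectations. It implies $a_r\geqslant\theta/(T-r+\varepsilon)$, which we insert in \eqref{eq:opt} to get \eqref{eq:inv}.
\end{proof}

\section{Analysis of the constrained problem}\label{sec:sing}

\subsection{The limit of large penalization}

We now display the parameter $A$, writing $z^A$, $u^A$ and $a^A$. For $A<A'$ and $q=1$, we have $Q^{A'}_T>0$, so Theorem \ref{thm:ver} gives
\[
u^A(t,y)\leqslant C_A(\nu^{A'})<C_{A'}(\nu^{A'})=u^{A'}(t,y).
\]
By this and \eqref{eq:ubounds}, $u^A$ increases on $\left[0,T\right[\times\R^d$ to a Borel function $u^\infty=:-z^\infty$ with
\begin{equation}\label{eq:blow}
\frac{\underline\kappa}{(T-t)^\phi}\leqslant u^\infty(t,y)\leqslant\frac{\overline\kappa}{(T-t)^\phi}+\overline\lambda(T-t).
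\end{equation}
With $a^\infty:=(u^\infty/\kappa)^{1/\phi}$, we define
\[
Q^\infty_s:=q\,e^{-\int_t^sa^\infty_r\,dr},\qquad\nu^\infty_s:=-a^\infty_sQ^\infty_s\qquad(t\leqslant s<T).
\]
By monotone convergence, $Q^A_s\to Q^\infty_s$ and $\nu^A_s\to\nu^\infty_s$ along every path, for all $s<T$.

\subsection{Optimality of the limiting strategy}

\begin{theorem}\label{thm:sing}
Assume (H1) and (H2), and let $t<T$. Then $\nu^\infty\in\mathcal U_c$, it is the unique minimizer of $C_0$ over $\mathcal U_c$, and $C_0(\nu^\infty)=u^\infty(t,y)|q|^p$.
\end{theorem}

\begin{proof}
Letting $A\to\infty$ in \eqref{eq:inv}, we find that $Q^\infty_s\to0$ as $s\uparrow T$. Since $\nu^\infty$ is almost everywhere the derivative of $Q^\infty$ and has constant sign, $\int_t^T\nu^\infty_s\,ds=-q$. For every $\nu\in\mathcal U_c$, Theorem \ref{thm:ver} gives
\[
C_0(\nu^A)\leqslant C_A(\nu^A)=u^A(t,y)|q|^p\leqslant C_A(\nu)=C_0(\nu).
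\]
By Fatou's lemma, $C_0(\nu^\infty)\leqslant u^\infty(t,y)|q|^p\leqslant C_0(\nu)$. As $\kappa\geqslant\underline\kappa$, the first inequality shows that $\nu^\infty\in\mathbb L^p_t$. Thus $\nu^\infty$ lies in $\mathcal U_c$ and is optimal, and the choice $\nu=\nu^\infty$ gives its cost. It is the only minimizer because $C_0$ is strictly convex on the convex set $\mathcal U_c$.
\end{proof}

This completes the proofs of the three theorems of \cite{ST}. The inventory bound also measures the error made by penalizing.

\begin{corollary}\label{cor:rate}
Assume (H1) and (H2). For $A>0$, $t<T$ and $y\in\R^d$,
\begin{equation}\label{eq:rate}
0\leqslant1-\frac{z^A(t,y)}{z^\infty(t,y)}\leqslant p\left(\frac{\varepsilon}{T-t+\varepsilon}\right)^\theta .
\end{equation}
Hence $z^A-z^\infty=O(A^{-\theta/\phi})$ uniformly on $[0,T']\times\R^d$, for each $T'<T$. The function $z^\infty$ is continuous on $\left[0,T\right[\times\R^d$, solves $\partial_tz+\mathcal Lz+F(z)=0$ in $\left]0,T\right[\times\R^d$ in the viscosity sense, and tends to $-\infty$ uniformly in $y$ as $t\uparrow T$.
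\end{corollary}

\begin{proof}
Take $q=1$ and $\delta:=(\varepsilon/(T-t+\varepsilon))^\theta<1$. By \eqref{eq:inv}, $Q^A$ decreases from $1$ to a value at most $\delta$. The rate
\[
\tilde\nu:=\frac{\nu^A\,\mathbf 1_{\{Q^A>\delta\}}}{1-\delta},\qquad\text{whose inventory is}\qquad\frac{(Q^A-\delta)^+}{1-\delta},
\]
therefore belongs to $\mathcal U_c$. It follows that
\[
u^\infty(t,y)\leqslant C_0(\tilde\nu)\leqslant(1-\delta)^{-p}C_0(\nu^A)\leqslant(1-\delta)^{-p}u^A(t,y).
\]
Since $(1-\delta)^p\geqslant1-p\delta$ and $u^A\leqslant u^\infty$, we obtain \eqref{eq:rate}. Together with \eqref{eq:blow}, this gives the uniform convergence, the continuity and the behavior at $T$. Finally, a locally uniform limit of continuous viscosity solutions of an equation with continuous coefficients is again a viscosity solution \cite[Section 6]{CIL}.
\end{proof}

\section{Conclusions}\label{sec:conc}

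Under (H1) and (H2), the iteration of Souza and Thamsten is a contraction on an order interval containing every bounded continuous viscosity solution of the regularized equation. Their main theorem thereby reduces to the linear Feynman-Kac formula and two properties of a convex function of one variable.

The control problems then require no BSDE. One integration by parts identifies the regularized optimizer in all of $\mathbb L^{1+\phi}_t$, so it can be compared directly with every strategy that completes execution. This comparison solves the constrained problem and bounds the penalization error. We make no claim that the exponent in that bound is optimal.

\end{document}
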